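\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assump}{\textbf{Assumption}}

\title{\LARGE \bf A short proof of the max-consensus interception theorems
for static and switching graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the simultaneous interception theorems of Singh, Rao and Tripathy. Their guidance law steers $n$ constant-speed pursuers, none initially heading directly towards or away from a stationary target, along straight lines and circular arcs. If the leader (the pursuer with the largest estimated time of interception) is globally reachable, all pursuers arrive at the time it predicts initially. The same holds for switching graphs on a fixed set of nodes, provided that switches do not accumulate before that time and each loss of reachability is shorter than the smallest estimate at its onset. The proof uses one monotone quantity and one observation about the first pursuers to arrive. It also covers sliding motions of the pursuers that are not leaders.
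\end{abstract}

\section{Introduction}
A pursuer that cannot change its speed can delay its arrival only by lengthening its path. For a team that must reach a target together, it is therefore natural to wait for the member that needs the most time. When each pursuer senses only its neighbours, this is a max-consensus problem.

Feedback of a predicted impact time is a standard device in guidance \cite{jeon}, and circular paths make the prediction explicit \cite{tsalik}. Zadka \emph{et al.} \cite{zadka1,zadka2} obtain max-consensus in impact times for cyclic and leader--follower topologies. Singh, Rao and Tripathy \cite{srt} treat general digraphs with a law that switches between straight lines and circular arcs. They establish simultaneous interception for static graphs \cite[Thm.~1]{srt} and for switching graphs \cite[Thms.~2 and~3]{srt}. Their argument passes through eight lemmas, which compare neighbouring pursuers case by case and then chain the comparisons along paths. We know of no other proof of these theorems.

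The closest later argument is due to Xiao \emph{et al.} \cite[Thm.~2]{xiao}. For a different law on a fixed, connected, undirected graph, they show that no vehicle arrives without the others by examining an edge between a vehicle that has arrived and one that has not. They obtain the arrival time separately, in an infinite-gain limit and under a condition on the initial states. We use the same kind of edge. The reason that it cannot exist here, namely that a pursuer flying straight misses the target, is already used in \cite[Lemma~8]{srt}. We also differentiate a maximum over the agents, as is customary in consensus theory (see, e.g., \cite{lin}).

The law and the theorems below are those of \cite{srt}. Our contribution is the proof, which is built on the monotonicity of the predicted impact times:
\begin{enumerate}
\item[i.] \textit{No pairwise analysis:} One identity shows that every predicted impact time is nondecreasing and that the largest is constant. We never determine when, or whether, one pursuer catches up with another.
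\item[ii.] \textit{One graph suffices:} Only the graph in force just before the first interception is examined. For fixed nodes and switches that do not accumulate before the leader's predicted impact time, no induction over the switches is needed.
\item[iii.] \textit{Sliding motions are included:} We do not assume that a trajectory consists of finitely many segments and arcs, or that it ends with an arc.
\end{enumerate}

Secs.~\ref{sec:pre} and~\ref{sec:prob} fix the notation and the model, and Sec.~\ref{sec:law} describes the law. Secs.~\ref{sec:static} and~\ref{sec:switch} prove the theorems for static and switching graphs, and Sec.~\ref{sec:con} concludes. An appendix, which the proofs do not use, shows that the closed loop has solutions.

\section{Preliminaries}
\label{sec:pre}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $\mathcal V=\{1,\dots,n\}$. An edge $(i,j)$ means that pursuer $i$ senses pursuer $j$. We then write $j\in\mathcal N_{out}(i)$ and call $j$ an \emph{out-neighbour} of $i$. Every pursuer senses itself.

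A node is \emph{globally reachable} if every node has a directed path to it. A set of nodes is \emph{closed} if no edge leaves it. Since no path can leave it either, \emph{a nonempty closed set contains every globally reachable node}.

A \emph{switching digraph} $\mathcal G(t)=(\mathcal V,\mathcal E(t))$ has a piecewise constant, right-continuous edge set. The node set is fixed throughout this paper.

\section{Problem statement}
\label{sec:prob}
Pursuer $i$ has constant speed $V_i>0$, heading $\gamma_i$ and lateral acceleration $a_i$:
\begin{equation}
\label{eq:kin}
\dot x_i=V_i\cos\gamma_i,\quad
\dot y_i=V_i\sin\gamma_i,\quad
\dot\gamma_i=a_i/V_i .
\end{equation}
Let $R_i$ be its distance from the stationary target $T$. Its lead angle $\theta_i$ is the signed angle from its heading to its line of sight to $T$. While $R_i>0$, eqn.~\eqref{eq:kin} gives
\begin{equation}
\label{eq:polar}
\dot R_i=-V_i\cos\theta_i,\qquad
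\dot\theta_i=\frac{V_i\sin\theta_i}{R_i}-\frac{a_i}{V_i}.
\end{equation}
As in \cite{srt}, the following is assumed throughout.

\begin{assump}
\label{as:init}
$R_i(0)>0$ and $0<|\theta_i(0)|<\pi$ for all $i$.
\end{assump}

Let $t^*\in(0,\infty]$ be the first time at which some pursuer reaches $T$, with $t^*=\infty$ if none does. Motions are considered on $[0,t^*)$, and the positions extend continuously to $t^*$ when it is finite. Interception is \emph{simultaneous} if $t^*<\infty$ and $R_i(t^*)=0$ for every $i$.

\section{Cooperative guidance law}
\label{sec:law}
\subsection{Attributes of the trajectories}
Consider the circle through $T$ that is tangent to the velocity of pursuer $i$ at its current position. The acceleration needed to follow it, and the \emph{estimated time of interception} along it, are
\begin{equation}
\label{eq:circle}
a_i'=\frac{2V_i^2\sin\theta_i}{R_i},\qquad
\tilde t_i=\frac{R_i\theta_i}{V_i\sin\theta_i}.
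\end{equation}
Note that $\tilde t_i\ge R_i/V_i$. We work with the \emph{predicted impact time}
\[
\tau_i(t)=t+\tilde t_i(t).
\]
The first lemma treats straight flight ($u_i=0$), circular flight ($u_i=1$) and all their mixtures at once.

\begin{lemma}
\label{lem:mono}
Let $a_i=u_ia_i'$, where $u_i(t)\in[0,1]$ is measurable. Then $0<|\theta_i|<\pi$ on $[0,t^*)$, and $\tau_i$ is locally Lipschitz and nondecreasing there, with
\begin{equation}
\label{eq:key}
\dot\tau_i=2(1-u_i)(1-\theta_i\cot\theta_i)\quad\text{a.e.}
\end{equation}
\end{lemma}
\begin{proof}
By eqn.~\eqref{eq:polar}, $\dot\theta_i=(1-2u_i)V_i\sin\theta_i/R_i$. Thus $z=\sin\theta_i$ solves a linear equation $\dot z=c(t)z$, where $|c|\le V_i/R_i$ is locally bounded on $[0,t^*)$. Since $z(0)\ne0$, it never vanishes. Hence $\tau_i$ is well defined and locally Lipschitz, and differentiation gives
\[
\dot\tau_i=1-\theta_i\cot\theta_i+(1-2u_i)(1-\theta_i\cot\theta_i).
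\]
This is eqn.~\eqref{eq:key}. It is nonnegative because $\theta\cot\theta<1$ for $0<|\theta|<\pi$.
\end{proof}

\subsection{Guidance law}
The law of \cite{srt} is
\begin{equation}
\label{eq:law}
a_i=\begin{cases}
0 & \text{if $\tilde t_i<\tilde t_j$ for some $j\in\mathcal N_{out}(i)$},\\
a_i' & \text{otherwise}.
\end{cases}
\end{equation}

\begin{definition}[Leader]
Pursuer $l$ is a \emph{leader} at time $t$ if $\tilde t_l(t)=\max_i\tilde t_i(t)$. We put $t_f=\max_i\tilde t_i(0)$.
\end{definition}

The law is discontinuous, so we specify what is required of its solutions.

\begin{definition}[Admissible motion]
\label{def:adm}
A locally absolutely continuous solution of eqn.~\eqref{eq:kin} on $[0,t^*)$ is \emph{admissible} if $a_i=u_ia_i'$ with measurable $u_i(t)\in[0,1]$ and, for all $i$ and almost all $t$,
\begin{enumerate}
\item[(A)] $u_i=0$ if $\tau_i<\tau_j$ for some $j\in\mathcal N_{out}(i)$;
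\item[(B)] $u_i=1$ if $i$ is a leader.
\end{enumerate}
\end{definition}

Both conditions follow directly from eqn.~\eqref{eq:law}, so every trajectory that obeys the law almost everywhere is admissible. The definition also allows the chattering described in the proof of \cite[Lemma~4]{srt}, in which a pursuer stays level with a neighbour that is flying straight. Such a pursuer is not a leader, and it slides with an intermediate value of $u_i$.

\begin{remark}
The law tells tied leaders to follow their circles, and any notion of solution must retain this. Take two pursuers that sense each other, with equal speeds, equal ranges and $\theta_1=\theta_2=\pi/2$. The choice $u_1=u_2=1/2$ averages the vector fields on the two sides of the tie and gives $\dot R_i=\dot\theta_i=0$. This is a Filippov solution (see \cite{cortes}), but it violates eqn.~\eqref{eq:law} at every instant and orbits $T$ forever.
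\end{remark}

\section{Consensus in static graphs}
\label{sec:static}
The next two lemmas hold for every admissible motion, whether the graph is static or switching. Neither assumes any connectivity.

\begin{lemma}
\label{lem:max}
On $[0,t^*)$ we have $\max_i\tau_i=t_f$, and hence
\begin{equation}
\label{eq:squeeze}
0<R_i/V_i\le\tilde t_i\le t_f-t\quad\text{for all } i.
\end{equation}
\end{lemma}
\begin{proof}
The function $M=\max_i\tau_i$ is locally Lipschitz. At almost every $t$, it is differentiable, and eqn.~\eqref{eq:key} and (B) hold for all pursuers. Let $l$ be a leader at such a time $t>0$. The nonnegative function $M-\tau_l$ vanishes at $t$, so $\dot M(t)=\dot\tau_l(t)=0$. Thus $M\equiv M(0)=t_f$.
\end{proof}

By eqn.~\eqref{eq:squeeze}, $t^*\le t_f$, and interception is simultaneous if $t^*=t_f$. It therefore remains only to prove that $t^*\ge t_f$. For this, consider the nonempty set of first arrivals,
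\[
\mathcal S=\{i\in\mathcal V: R_i(t^*)=0\}.
\]

\begin{lemma}
\label{lem:closed}
Every $i\in\mathcal S$ satisfies $\tau_i\le t^*$ on $[0,t^*)$. If the graph is constant on some interval $(s,t^*)$, then $\mathcal S$ is closed in that graph.
\end{lemma}
\begin{proof}
Let $i\in\mathcal S$. Since $R_i$ falls to zero, there are times arbitrarily close to $t^*$ at which $\dot R_i<0$, that is, $|\theta_i|<\pi/2$. Along these times $\tilde t_i\le\pi R_i/(2V_i)\to0$, so $\tau_i\to t^*$. As $\tau_i$ is nondecreasing, $\tau_i\le t^*$ throughout.

Suppose that $i$ has an out-neighbour $j\notin\mathcal S$ on $(s,t^*)$. Since $R_j(t^*)>0$, for all $t$ close to $t^*$ we have
\[
\tau_j(t)\ge t+R_j(t)/V_j>t^*\ge\tau_i(t).
\]
By (A), pursuer $i$ then reaches $T$ along a straight segment. On that segment $\theta_i=0$, contrary to Lemma~\ref{lem:mono}.
\end{proof}

We can now prove \cite[Thm.~1]{srt}. Global reachability is the standing hypothesis under which it is stated there.

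\begin{theorem}
\label{th:static}
Let Assumption~\ref{as:init} hold, let $\mathcal G$ be static, and let an initial leader $l$ be globally reachable. Then, in every admissible motion, the pursuers intercept $T$ simultaneously at time $t_f=\tilde t_l(0)$.
\end{theorem}
\begin{proof}
The set $\mathcal S$ is nonempty and closed, so it contains $l$. Lemma~\ref{lem:closed} then gives $t_f=\tau_l(0)\le t^*$.
\end{proof}

The estimates in fact agree before impact, as stated in \cite[Cor.~1]{srt}.

\begin{corollary}
\label{cor:early}
In Theorem~\ref{th:static}, there is $t_\alpha<t_f$ such that on $[t_\alpha,t_f)$ every pursuer has $\tilde t_i=t_f-t$ and follows its circle.
\end{corollary}
\begin{proof}
By Lemmas~\ref{lem:mono} and~\ref{lem:max}, a pursuer that becomes a leader remains one. Let $\mathcal U$ be the set of pursuers that do not become leaders before $t_f$. If $i\in\mathcal U$ had an out-neighbour $j\notin\mathcal U$, then $\tau_i<t_f=\tau_j$ near $t_f$, and $i$ would again reach $T$ along a straight segment. So $\mathcal U$ is closed. It does not contain $l$, and is therefore empty. Now apply (B).
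\end{proof}

\begin{remark}
Lemma~\ref{lem:mono} takes the place of Lemmas~1--3 of \cite{srt}. The main saving is Lemma~\ref{lem:max}, which reaches the conclusions of Lemmas~6 and~7 of \cite{srt} without reference to the graph, so that the case analysis of Lemmas~4 and~5 there is not needed. Lemma~\ref{lem:closed} examines a single edge, whereas Lemma~8 there follows terminal circular arcs along a path to the leader.
\end{remark}

\section{Consensus in switching graphs}
\label{sec:switch}
In \cite{srt}, the engagement is divided into a sequence of intervals on each of which the graph is static. We use this in the following form, which allows the switches to accumulate at $t_f$.

\begin{assump}
\label{as:switch}
For every $s<t_f$, the graph switches finitely often in $[0,s]$.
\end{assump}

Global reachability may now fail during \emph{outages} $[t_m,t_m+\delta_m)$. Here $t_1<t_2<\cdots$ is an empty, finite or infinite sequence, and each $t_m$ is zero or a switching instant. The next result is \cite[Thm.~3]{srt}, and the case without outages is \cite[Thm.~2]{srt}.

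\begin{theorem}
\label{th:switch}
Let Assumptions~\ref{as:init} and~\ref{as:switch} hold, and consider an admissible motion. Suppose that some leader is globally reachable in $\mathcal G(t)$ at every $t<t^*$ outside the outages, and that
\begin{equation}
\label{eq:outage}
\delta_m<\min_{i\in\mathcal V}\tilde t_i(t_m)\quad\text{whenever } t_m<t^*.
\end{equation}
Then the pursuers intercept $T$ simultaneously at time $t_f$, and all $\tilde t_i$ tend to zero as $t\to t_f$.
\end{theorem}
\begin{proof}
By eqn.~\eqref{eq:squeeze}, it suffices to exclude $t^*<t_f$. In that case the graph is constant on some interval $(s,t^*)$, and $\mathcal S$ is closed in it. Members of $\mathcal S$ have $\tau_i\le t^*<t_f$, so they are never leaders. Hence no leader is globally reachable during $(s,t^*)$.

Only finitely many outages begin before $t^*$, so one of them satisfies $t_m<t^*\le t_m+\delta_m$. For every $i\in\mathcal S$, Lemma~\ref{lem:closed} gives
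\begin{equation}
\label{eq:contra}
\tilde t_i(t_m)=\tau_i(t_m)-t_m\le t^*-t_m\le\delta_m,
\end{equation}
which contradicts eqn.~\eqref{eq:outage}.
\end{proof}

\begin{remark}
If the graph switches finitely often in $[0,t_f)$, the conclusion of Corollary~\ref{cor:early} also holds in Theorem~\ref{th:switch}. Indeed, every outage ends before $t_f$, by eqns.~\eqref{eq:squeeze} and~\eqref{eq:outage}. So the last graph has a globally reachable leader, and the proof of the corollary applies to that graph.
\end{remark}

The same argument permits the longer outages of \cite[Thm.~4]{srt}. Call a closed strongly connected component a \emph{sink component}. We read the hypothesis there, that no new sinks form, as the containment condition below, and not merely as a bound on their number.

\begin{corollary}
Suppose that, during each outage, every sink component of $\mathcal G(t)$ contains a sink component of $\mathcal G(t_m)$. Then Theorem~\ref{th:switch} holds with the inequality in eqn.~\eqref{eq:outage} replaced by
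\[
\delta_m<\min_{\mathcal C}\,\max_{i\in\mathcal C}\tilde t_i(t_m),
\]
where $\mathcal C$ ranges over the sink components of $\mathcal G(t_m)$.
\end{corollary}
\begin{proof}
Argue as before up to eqn.~\eqref{eq:contra}. Being nonempty and closed, $\mathcal S$ contains a sink component of the graph on $(s,t^*)$, and hence a sink component $\mathcal C$ of $\mathcal G(t_m)$. Eqn.~\eqref{eq:contra} then holds for all $i\in\mathcal C$, a contradiction.
\end{proof}

\section{Conclusion}
\label{sec:con}
Under Assumption~\ref{as:init}, the interception theorems of \cite{srt} for a fixed set of pursuers follow from three facts. Predicted impact times never decrease, the largest of them never changes, and the first arrivals form a closed set in the last graph. If switches do not accumulate before $t_f$, an early interception can therefore occur only in an outage that lasts at least as long as some pursuer's estimate at its onset. The addition and removal of nodes, which \cite{srt} also discusses, have not been considered here.

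\section*{Appendix: Existence of motions}
The theorems above apply to every admissible motion. Existence of solutions is taken for granted in \cite{srt}, and we supply it for completeness.

\begin{proposition}
Let Assumption~\ref{as:init} hold, and let $\mathcal G(t)$ be a prescribed function of time satisfying Assumption~\ref{as:switch}. Then there is an admissible motion in which, moreover, $u_i=1$ at almost every time at which $\tau_i>\tau_j$ for all out-neighbours $j\ne i$. Up to a null set, it departs from eqn.~\eqref{eq:law} only when a pursuer that is not a leader is tied with another that it senses.
\end{proposition}
\begin{proof}
Start at $s=0$. Let $s'$ be the earlier of the next switching instant and $s+\frac12\min_iR_i(s)/V_i$, and divide $[s,s']$ into $N$ equal steps. At the start of each step, pursuer $i$ records $c_i=\max_{j\in\mathcal N_{out}(i)}\tau_j$. During the step it flies straight while $\tau_i<c_i$, and follows its circle otherwise. By eqn.~\eqref{eq:key}, $\max_i\tau_i$ remains equal to $t_f$.

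On $[s,s']$ we have $|R_i-R_i(s)|\le R_i(s)/2$, and the derivative of $\log|\sin\theta_i|$ is at most $V_i/R_i$ in absolute value. So the pairs $(R_i,\theta_i)$ are uniformly Lipschitz and stay in a compact subset of $\{R>0,\ 0<|\theta|<\pi\}$ independent of $N$. Along a subsequence, the states converge uniformly and the $u_i$ converge weakly in $L^2$. The equations are affine in $u_i$, so the limit solves them, with $u_i\in[0,1]$.

A strict inequality between $\tau_i$ and $\tau_j$ in the limit holds locally, with a margin, for all large $N$, while each changes by $O(1/N)$ in one step. This gives (A) and the additional property. Also $\dot\tau_i=0$ almost everywhere on $\{\tau_i=t_f\}$, so eqn.~\eqref{eq:key} gives (B).

Repeat the construction from $s'$. Since $R_i/V_i\le t_f-t$, the starting times increase to a limit $\bar s\le t_f$, and all $R_i$ tend to zero if $\bar s=t_f$. If $\bar s<t_f$, only finitely many starting times are switching instants, so the definition of $s'$ forces $\min_iR_i\to0$. In both cases the motion is defined up to its first interception.
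\end{proof}

\begin{thebibliography}{9}

\bibitem{jeon}
I.-S. Jeon, J.-I. Lee, and M.-J. Tahk, ``Impact-time-control guidance law for anti-ship missiles,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~14, no.~2, pp.~260--266, 2006.

\bibitem{tsalik}
R. Tsalik and T. Shima, ``Circular impact-time guidance,'' \emph{J. Guid. Control Dyn.}, vol.~42, no.~8, 2019.

\bibitem{zadka1}
B. Zadka, T. Tripathy, R. Tsalik, and T. Shima, ``A max-consensus cyclic pursuit based guidance law for simultaneous target interception,'' in \emph{Proc. European Control Conference}, 2020, pp.~662--667.

\bibitem{zadka2}
B. Zadka, T. Tripathy, R. Tsalik, and T. Shima, ``Consensus-based cooperative geometrical rules for simultaneous target interception,'' \emph{J. Guid. Control Dyn.}, vol.~43, pp.~2425--2432, 2020.

\bibitem{srt}
K. P. Singh, A. K. Rao, and T. Tripathy, ``Finite time max-consensus for simultaneous target interception in switching graph topologies,'' arXiv:2504.15803, 2025. Also in \emph{IEEE Trans. Control Netw. Syst.} Numbering and comparisons here refer to the arXiv version.

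\bibitem{xiao}
Z. Xiao, Y. Lu, W. Yao, M. Liu, and Y. Wang, ``Simultaneous arrival control for distributed multi-robot systems with curvature and constant-speed constraints,'' arXiv:2607.14781, 2026.

\bibitem{lin}
Z. Lin, B. Francis, and M. Maggiore, ``State agreement for continuous-time coupled nonlinear systems,'' \emph{SIAM J. Control Optim.}, vol.~46, no.~1, pp.~288--307, 2007.

\bibitem{cortes}
J. Cort\'es, ``Discontinuous dynamical systems: A tutorial on solutions, nonsmooth analysis, and stability,'' arXiv:0901.3583, 2009.

\end{thebibliography}
\end{document}
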